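# Reliable Frequency Identification, Scales of Complexity Bounds, and the Ordinal Cost of Anomalies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kinber and Zeugmann (1991) asked for a complexity-theoretic characterization of reliable frequency identification. We give one for both EX and BC: frequency $1/n$ corresponds exactly to a scale of $n$ operators, each of which must supply complexity bounds wherever the earlier ones fail. Scales can also be indexed by recursive ordinals. Under reliability on all total functions, the resulting hierarchy is strict at every recursive ordinal, and its union is exactly reliable $\mathrm{BC}^*$-identification. We then determine how long an EX-scale must be to replace a machine that is $\mathrm{EX}^*$-reliable on all total functions. For classes of $\{0,1\}$-valued functions the optimal bound is $\omega^2$. For arbitrary classes no single recursive ordinal suffices. If the machine is reliable only on the recursive functions, there may be no EX-scale at all.

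## 1. Introduction

An inductive inference machine reads the values of a function and conjectures programs for it. The machine is reliable if it reveals each of its failures by sending infinitely many error messages. This requirement goes back to Blum and Blum (1975) and Minicozzi (1976). From the start it has been tied to computational complexity: a machine can safely discard a program when it knows how long to wait for it.

Kinber and Zeugmann (1991) combined reliability with the frequency identification of Podnieks (1974) and Pitt (1989). They showed that the combination is equivalent to one-sided error probabilistic inference, and that the frequencies $1,1/2,1/3,\dots$ give strict hierarchies. On the total functions, all these levels lie properly below reliable $\mathrm{BC}^*$-identification. They also showed that a team of $a$ exact EX-machines cannot always replace one reliable EX-machine with $a$ anomalies. A characterization of reliable frequency identification in terms of complexity was left open.

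We solve this problem and use the solution to find out how far their hierarchy theorems extend. Reliable machines gain nothing by working side by side, because reliable identification is closed under union. They do gain by working in a *cascade*, where each machine has to be reliable only on the functions rejected by all its predecessors. A cascade may be arranged along any recursive well-order, whose order type we call its height.

First, we show that reliable identification with frequency $1/n$ is the same as identification by a cascade of height $n$. Cascades, in turn, correspond to scales of complexity bounds. For EX the bounds concern the cost of computing the function, and for BC the cost of predicting its next value.

Second, we continue the hierarchy into the transfinite. For every recursive ordinal $\alpha\ge1$ there is a class of predicates that has an EX-cascade of height $\alpha$ on all total functions, but no BC-cascade of smaller height, even if reliability is demanded only on the class itself. Moreover, the classes having a cascade on the total functions are exactly those that are reliably $\mathrm{BC}^*$-identifiable on the total functions.

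Third, we determine the cost of removing an unspecified finite number of anomalies from an EX-machine that is reliable on the total functions. For predicates, an EX-cascade of height $\omega^2$ always suffices and is sometimes necessary. For arbitrary functions, the necessary heights are unbounded among the recursive ordinals. Under reliability on the recursive functions alone, no height need suffice.

We know of no earlier complexity-theoretic characterization of the reliable frequencies below 1. For frequency 1 in the EX case, operator characterizations are classical (cf. Blum and Blum, 1975; Wiehagen, 1978; Zeugmann and Zilles, 2008). Ott and Stephan (2002) characterized the bounded, totally reliably BC-identifiable classes by recursive trees. Ordinals have been used to count mind changes (Freivalds and Smith, 1993; Ambainis, 1995) and corrections made by hypotheses (Carlucci *et al.*, 2009). Here neither of these is counted: already the finite heights give the team hierarchy of Smith (1982). The methods we borrow are credited where they are used.

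A table of the bounds follows Section 3.

## 2. Basic Definitions and Notations

For recursion theory we refer to Rogers (1967). The sets of total functions and of recursive functions on $\mathbb N$ are $\mathbb{TF}$ and $\mathbb R$. A *predicate* is a total $\{0,1\}$-valued function. We fix an acceptable programming system $(\varphi_i)$ with a complexity measure $(\Phi_i)$, and a recursive pairing bijection with $\langle x,y\rangle\ge\max(x,y)$. The notation $\psi\subseteq f$ means that $\psi$ agrees with $f$ wherever $\psi$ is defined.

Strings are identified with their code numbers, and $f^t$ is the string $f(0)\cdots f(t)$. If $W$ is a well-order, then $|W|$ is its order type and $|w|$ is the order type of the elements below $w$. The least nonrecursive ordinal is $\omega_1^{\mathrm{CK}}$.

An inductive inference machine (IIM) is a recursive map sending nonempty strings to pairs $(i,b)$, where $i$ is a program and $b\in\{0,1\}$. An output with $b=0$ is an *error message*. The machine *accepts* $f$ if it sends only finitely many error messages on $f^0,f^1,\dots$. Otherwise it *rejects* $f$.

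**Definition 1.** Let $i_0,i_1,\dots$ be the programs that $M$ produces on $f$. Then $M$ *EX-identifies* $f$ if they converge to a program for $f$, and *BC-identifies* $f$ if almost all of them compute $f$. A superscript $a$ or $*$ allows these programs to be wrong or undefined on at most $a$, or on finitely many, arguments. For $\mathrm{BC}_{\rm freq}(1/n)$, the set $\{t:\varphi_{i_t}=f\}$ must have lower density at least $1/n$. For $\mathrm{EX}_{\rm freq}(1/n)$, the same is required of $\{t:i_t=i\}$ for some program $i$ for $f$.

Pitt (1989) proved, for EX and for BC, that a class is identifiable with frequency $1/n$ iff there is a *team* of $n$ machines such that each function in the class is identified by one of them. As usual, the team members may be taken to be total. Harrington proved that a single machine $\mathrm{BC}^*$-identifies all of $\mathbb R$ (cf. Case and Smith, 1983).

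**Definition 2.** Let ID be one of these criteria, and let $\mathfrak M\subseteq\mathbb{TF}$. An IIM is *ID-reliable on* $\mathfrak M$ if it ID-identifies every member of $\mathfrak M$ that it accepts. A class $U$ belongs to $\mathfrak M$-RID if such a machine accepts every member of $U$.

Throughout, we assume $U\subseteq\mathfrak M\cap\mathbb R$. For $\mathrm{EX}^a$ and $\mathrm{EX}^*$, failure is traditionally signalled by infinitely many mind changes. This is equivalent: a mind change can be reported as an error message, and padding turns an error message into a mind change.

We use two results of Kinber and Zeugmann (1991). Reliable identification with frequency $1/n$ coincides with one-sided error inference with probability $1/n$, for EX and BC and on every $\mathfrak M$ (their Corollaries 3 and 6). Also, by their Theorem 10,
$$\mathfrak M\text{-REX}^*\subseteq\mathfrak M\text{-RBC}\qquad\text{for }\mathfrak M\in\{\mathbb{TF},\mathbb R\}.\tag{1}$$

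From now on ID is EX or BC, and $W$ is a nonempty recursive well-order.

**Definition 3.** An *ID-cascade on $\mathfrak M$ over $W$* is a recursive family $(M_w)_{w\in W}$ of IIMs such that each $M_w$ is ID-reliable on
$$\{f\in\mathfrak M: M_v\text{ rejects }f\text{ for all }v<w\}.$$
Its *height* is $|W|$. It *covers* $U$ if every $f\in U$ is accepted by some $M_w$. The least height of an EX-cascade on $\mathfrak M$ covering $U$ is $\operatorname{ex}(U,\mathfrak M)$, which is $\infty$ if there is no such cascade. We define $\operatorname{bc}(U,\mathfrak M)$ in the same way.

Thus the first machine to accept a function from $\mathfrak M$ identifies it. Clearly $\operatorname{bc}(U,\mathfrak M)\le\operatorname{ex}(U,\mathfrak M)$, and neither value decreases when $\mathfrak M$ is enlarged. Upper bounds are therefore strongest for $\mathfrak M=\mathbb{TF}$, and lower bounds for $\mathfrak M=U$. Note that a lower bound must hold against every recursive presentation of every smaller ordinal.

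An *operator* $\mathfrak O$ is given by an oracle program, and assigns to each $f\in\mathbb{TF}$ a partial function $\mathfrak O(f)$. An inequality between values of partial functions includes the assertion that both are defined.

**Definition 4.** A function $f$ is *$\mathfrak O$-honest* if some program $i$ for $f$ satisfies $\Phi_i(x)\le\mathfrak O(f)(x)$ for almost all $x$. It is *$\mathfrak O$-predictable* if some program $i$ satisfies
$$\varphi_i(f^x)=f(x+1)\quad\text{and}\quad\Phi_i(f^x)\le\mathfrak O(f)(x)\qquad\text{for almost all }x.$$

Operator honesty is the notion used in the classical characterizations. The connection between BC-identification and prediction by partial functions is due to Podnieks (1974).

**Definition 5.** A recursive family $(\mathfrak O_w)_{w\in W}$ of operators is an *EX-scale on* $\mathfrak M$ if, for all $f\in\mathfrak M$ and $w\in W$,

> $\mathfrak O_w(f)$ is total, unless $f$ is $\mathfrak O_v$-honest for some $v<w$.

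It *covers* $U$ if every $f\in U$ is $\mathfrak O_w$-honest for some $w$. For *BC-scales*, replace "honest" by "predictable" and "total" by "defined on almost all arguments."

## 3. Results

### 3.1. Frequency, Cascades, and Complexity

We begin by describing cascades through effectively closed sets. A *tree* is a possibly empty set of strings closed under prefixes, and $[S]$ is the set of infinite paths of the tree $S$. An *effective sequence of tests* is a sequence $Q_j=[S_j]$ with uniformly recursive trees $S_j$. Equivalently, "$g\notin Q_j$" is semidecidable from $j$ and an oracle for $g$. For example, $\varphi_i\subseteq g$ is a test on $g$. We freely index tests by other finite objects.

A *graded system over $W$* is an effective sequence of tests with a recursive assignment of grades $\gamma(j)\in W$. It *covers* $U$ if $U\subseteq\bigcup_jQ_j$. The test $Q_j$ is *lowest for $f$* if it contains $f$ and no test of smaller grade does.

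The first lemma is a form of Minicozzi's (1976) union argument.

**Lemma 1.** *From an effective sequence of tests $(Q_j)$ and a recursive function $H(j,\sigma)$, one can effectively obtain an IIM that accepts exactly $\bigcup_jQ_j$. On an accepted $f$, its program is $H(j,f^t)$ for almost all $t$, where $j$ is least with $f\in Q_j$.*

*Proof.* Let $j_t$ be the least $j\le t$ with $f^t\in S_j$, or $t+1$ if there is none. Output the program $H(j_t,f^t)$, with an error message iff $t>0$ and $j_t\ne j_{t-1}$. If $f$ passes some test, then $j_t$ converges to the least index of such a test. Otherwise $j_t$ tends to infinity. Q.E.D.

**Lemma 2.** (1) *Suppose a graded system over $W$ covers $U$, and $H$ is a recursive function such that $H(j,\cdot)$ ID-identifies $f$ whenever $Q_j$ is lowest for $f\in\mathfrak M$. Then an ID-cascade on $\mathfrak M$ over $W$ covers $U$.*

(2) *Suppose an ID-cascade on $\mathfrak M$ over $W$ covers $U$. Then $U$ is covered by a graded system over $W$ with the following property. If $Q_j$ is lowest for $f\in\mathfrak M$, then $Q_j=\{f\}$ in the EX case, and $f$ is an isolated point of $Q_j$ in the BC case.*

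*Proof.* For (1), obtain $M_w$ by applying Lemma 1 to the tests of grade $w$.

For (2), give grade $w$ to the following tests. In the EX case, $Q_{w,s,i}$ consists of all $g$ such that $\varphi_i\subseteq g$ and $M_w(g^t)=(i,1)$ for all $t\ge s$. In the BC case, $Q_{w,s}$ consists of all $g$ such that, for every $t\ge s$, the output $M_w(g^t)$ has the form $(i,1)$ with $\varphi_i\subseteq g$.

Every member of a test of grade $w$ is accepted by $M_w$. If $M_v$ is the first machine accepting $f\in\mathfrak M$, then it identifies $f$, so $f$ passes a test of grade $v$. Hence the system covers $U$, and the lowest tests for $f$ have grade $v$.

In the EX case, $f\in Q_{v,s,i}$ implies $\varphi_i=f$, so this test is $\{f\}$. In the BC case, let $f\in Q_{v,s}$, and take $t\ge s$ such that the program of $M_v$ on $f^t$ computes $f$. Then $f$ is the only member of $Q_{v,s}$ extending $f^t$. Q.E.D.

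**Theorem 1.** *For every $\mathfrak M\subseteq\mathbb{TF}$, $U\subseteq\mathfrak M\cap\mathbb R$, and $n\ge1$,*
$$U\in\mathfrak M\text{-REX}_{\rm freq}(1/n)\iff\operatorname{ex}(U,\mathfrak M)\le n,$$
$$U\in\mathfrak M\text{-RBC}_{\rm freq}(1/n)\iff\operatorname{bc}(U,\mathfrak M)\le n.$$

*Proof.* Given a cascade of at most $n$ machines, output their current programs in cyclic order. Send an error message whenever the minimum of their error counts increases. The resulting machine accepts $f$ iff some member of the cascade does. For $f\in\mathfrak M$, the first such member supplies the required frequency.

Conversely, let $M$ identify $U$ reliably on $\mathfrak M$ with frequency $1/n$. By Pitt's theorem, a team $N_1,\dots,N_n$ identifies all members of $\mathfrak M$ accepted by $M$. Write $N_r(\sigma)$ for the program of $N_r$ on $\sigma$. For nonempty $D\subseteq\{1,\dots,n\}$, let $Q_{D,s}$ consist of all $g$ such that, for all $t\ge s$ and $r\in D$,

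- $M(g^t)$ is not an error message;
- $\varphi_{N_r(g^t)}\subseteq g$;
- in the EX case, $N_r(g^t)=N_r(g^s)$.

Give this test the grade $n-|D|$. Its hypothesis on $\sigma$ is the usual amalgamation of the programs $N_r(\sigma)$, $r\in D$: run them in parallel and return the first value found. These tests cover $U$.

Let $Q_{D,s}$ be lowest for $f\in\mathfrak M$. Since $M$ accepts $f$, some $N_r$ identifies $f$. Then $f\in Q_{D\cup\{r\},s'}$ for large $s'$, so minimality of the grade gives $r\in D$. The amalgamation therefore computes $f$ from some point on. In the EX case it is also eventually constant. Apply Lemma 2(1). Q.E.D.

For $\mathfrak M=U$ no error messages are needed. Hence finite values of $\operatorname{ex}(U,U)$ and $\operatorname{bc}(U,U)$ are just the least sizes of ordinary teams for $U$.

**Theorem 2.** *A class $U$ is covered by an ID-cascade on $\mathfrak M$ over $W$ iff it is covered by an ID-scale on $\mathfrak M$ over $W$.*

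*Proof.* Let a scale be given. We define tests $Q_{w,i,s}$ of grade $w$ and apply Lemma 2(1).

In the EX case, $g\in Q_{w,i,s}$ means that $\varphi_i\subseteq g$ and that
$$\Phi_i(x)\le\max\{s,\mathfrak O_w(g)(x)\}\quad\text{whenever }\mathfrak O_w(g)(x)\text{ is defined}.$$
The hypothesis is $i$. Every $\mathfrak O_w$-honest function passes a test of grade $w$, so $U$ is covered. If $Q_{w,i,s}$ is lowest for $f\in\mathfrak M$, then $f$ is not honest for any earlier operator. Thus $\mathfrak O_w(f)$ is total, and $\varphi_i=f$.

In the BC case, $g\in Q_{w,i,s}$ means that $\Phi_i(g^x)\le\mathfrak O_w(g)(x)$ and $\varphi_i(g^x)=g(x+1)$ for every $x\ge s$ at which $\mathfrak O_w(g)$ is defined. The hypothesis on $\sigma$ copies $\sigma$ and continues it by repeatedly applying $\varphi_i$. Every $\mathfrak O_w$-predictable function passes a test of grade $w$. If $Q_{w,i,s}$ is lowest for $f\in\mathfrak M$, then $\mathfrak O_w(f)$ is defined almost everywhere. So $\varphi_i$ predicts almost all values of $f$, and almost all hypotheses are correct.

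Now let a cascade be given. Write $i$ for the program of $M_w$ on $g^x$. In the EX case put
$$\mathfrak O_w(g)(x)=\min\{s\ge x:\ \Phi_i(x)\le s\ \text{ or }\ M_w(g^s)\ne(i,1)\}.$$
In the BC case choose, effectively in $w$, a program $k_w$ with $\varphi_{k_w}(g^x)=\varphi_i(x+1)$ for all $g$ and $x$, and put
$$\mathfrak O_w(g)(x)=\min\{s\ge x:\ \Phi_{k_w}(g^x)\le s\ \text{ or }\ M_w(g^s)\text{ is an error message}\}.$$

If $M_w$ rejects $g$, then $\mathfrak O_w(g)$ is total. Suppose instead that $M_w$ accepts and identifies $g$. In the EX case, each program it outputs on $g$ is either total or abandoned later, so $\mathfrak O_w(g)$ is total. In the BC case, $k_w$ predicts almost all values of $g$, so $\mathfrak O_w(g)$ is defined almost everywhere. In both cases the second alternative never occurs for large $x$. Hence $g$ is $\mathfrak O_w$-honest or $\mathfrak O_w$-predictable, respectively.

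Finally, let $f\in\mathfrak M$ and $w\in W$. If a machine before $M_w$ accepts $f$, the first such machine identifies $f$, so $f$ is honest (predictable) for an earlier operator. Otherwise $M_w$ either rejects $f$ or accepts and identifies it, so $\mathfrak O_w(f)$ has the required domain. Thus we have a scale. Considering the first machine that accepts $f\in U$ shows that it covers $U$. Q.E.D.

This gives the characterization asked for by Kinber and Zeugmann.

**Corollary 3.** *For EX and for BC, for every $\mathfrak M\subseteq\mathbb{TF}$, $U\subseteq\mathfrak M\cap\mathbb R$, and $n\ge1$, the following are equivalent:*

1. *$U$ is reliably identifiable on $\mathfrak M$ with frequency $1/n$.*
2. *$U$ is identifiable on $\mathfrak M$ with one-sided error and probability $1/n$.*
3. *$U$ is covered by a scale on $\mathfrak M$ of the corresponding type with at most $n$ operators.*

By Theorem 2, every bound below on the height of cascades is also a bound on the length of scales.

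### 3.2. The Length of the Hierarchy

Theorem 16 of Kinber and Zeugmann places every finite level on $\mathbb{TF}$ properly inside $\mathbb{TF}\text{-RBC}^*$. The transfinite levels fill this gap exactly. The proof uses a well-founded tree of refutations, in the spirit of the effective Hausdorff–Kuratowski theorems (cf. Selivanov, 2019).

**Theorem 4.** *For $U\subseteq\mathbb R$, the following are equivalent:*

1. $U\in\mathbb{TF}\text{-RBC}^*$.
2. $\operatorname{ex}(U,\mathbb{TF})<\infty$.
3. $\operatorname{bc}(U,\mathbb{TF})<\infty$.

*Proof.* Clearly (2) implies (3). Given a cascade as in (3), consider the tests "$M_w$ sends no error message after step $s$." Their union contains $U$ and consists of recursive functions. Lemma 1, with the hypotheses of Harrington's machine, gives (1).

Let $M$ witness (1). Every function it accepts differs only finitely from a partial recursive function, and so is recursive. Let $B$ consist of the empty sequence and all sequences
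$$\nu=(s,\langle y_0,x_0\rangle,\dots,\langle y_{k-1},x_{k-1}\rangle),\qquad k\ge0,$$
that satisfy two conditions:

- $M$ sends no error message on a prefix of $y_0\cdots y_{k-1}$ of length greater than $s$.
- If $e<k$, $x_e<k$, and $\Phi_e(x_e)\le k$, then $\varphi_e(x_e)\ne y_{x_e}$.

This is a recursive tree. An infinite path would give an accepted function $y_0y_1\cdots$ different from every $\varphi_e$. Hence $B$ is well-founded, and its Kleene–Brouwer ordering is a recursive well-order $W$. In this ordering, proper extensions of a node precede the node.

For $\nu$ as above, let $Q_\nu$ consist of all $g$ extending $y_0\cdots y_{k-1}$ such that $M$ sends no error message on prefixes of $g$ longer than $s$, and such that, for each $e<k$, the value $\varphi_e(x_e)$ is undefined or different from $g(x_e)$. Give $Q_\nu$ the grade $\nu$ and the constant hypothesis $k$. The tests with $k=0$ already cover $U$.

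Suppose $g\in Q_\nu$ and $\varphi_k\ne g$. Choose $x_k$ at which $\varphi_k$ is undefined or differs from $g$, and extend $\nu$ by $\langle g(k),x_k\rangle$. The new node belongs to $B$, precedes $\nu$, and its test contains $g$. So a test that is lowest for $g$ has a correct hypothesis, and Lemma 2(1) gives (2). Q.E.D.

For the lower bounds we need an enumeration of all effective sequences of tests. Put
$$T^p_j=\{\tau:\text{ no prefix }\sigma\text{ of }\tau\text{ satisfies }\Phi_p(\langle j,\sigma\rangle)\le|\tau|\}.$$
These trees are uniformly recursive. We say that $p$ *presents* a uniformly recursive sequence $(S_j)$ of trees if $\varphi_p(\langle j,\sigma\rangle)$ is defined exactly when $\sigma\notin S_j$. In that case,
$$[T^p_j]=[S_j],\qquad\text{and }T^p_j\text{ has bounded height if }S_j=\varnothing.\tag{2}$$

The next theorem extends Theorem 14 of Kinber and Zeugmann from finite heights to all recursive ones.

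**Theorem 5.** *For every recursive ordinal $\alpha\ge1$ there is a class $U$ of recursive predicates such that*
$$\operatorname{ex}(U,\mathbb{TF})=\operatorname{bc}(U,U)=\alpha.$$

*Proof.* For $\alpha=1$ take a singleton. Otherwise write $\alpha=1+|A|$, where $A$ is a nonempty recursive well-order.

For $a\in A$, $p\in\mathbb N$, and binary strings $\sigma$, we simultaneously define sets $F(a,\sigma)$ and $G(a,p,\sigma)$ of binary strings extending $\sigma$.

The set $F(a,\sigma)$ consists of all strings $\tau0^r$, $r\ge0$, such that

- $\tau=\sigma$, or
- $\tau=\sigma0^k1$ for some $k$, or
- $\tau\in G(b,q,\sigma0^k1)$ for some $k=\langle b,q\rangle$ with $b<_Aa$.

The *process* $(a,p,\sigma)$ starts with $\sigma_0=\sigma$. In round $j$ it searches for the first string $\rho_j\in F(a,\sigma_j)\setminus T^p_j$ in length-lexicographic order, and puts $\sigma_{j+1}=\rho_j1$. If there is no such string, the process is *stuck at $j$*. A completed round $j$ contributes to $G(a,p,\sigma)$ all strings of $F(a,\sigma_j)$ of length at most $|\rho_j|$. A stuck round contributes all of $F(a,\sigma_j)$.

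For any $\ell$, the members of length at most $\ell$ of these sets are determined, and can be computed, by downward induction on $|\sigma|$. Indeed, there are none if $|\sigma|>\ell$. The definition of $F$ refers to $G$ only at longer strings, and that of $G$ refers to $F$ only at $\sigma$ and at longer strings. Thus the sets are uniformly recursive. The same induction shows that each is closed under taking prefixes that extend $\sigma$.

Let $P(a,p,\sigma)$ be the test consisting of all functions whose prefixes of length at least $|\sigma|$ lie in $G(a,p,\sigma)$. It has two properties.

(a) If the process is never stuck, then $P(a,p,\sigma)$ consists of the single function $\bigcup_j\sigma_j$, which has infinitely many ones. This holds because every string in $G(a,p,\sigma)$ of length at least $|\sigma_j|$ extends $\sigma_j$.

(b) If the process is stuck at $j$, then every $g\in P(a,p,\sigma)$ with infinitely many ones belongs to some $P(b,q,\sigma_j0^k1)$ with $b<_Aa$. Indeed, all long prefixes of $g$ lie in $F(a,\sigma_j)$, and $g$ extends a unique string $\sigma_j0^k1$. Its longer prefixes ending in 1 can only come from the third clause in the definition of $F$.

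Let $U$ consist of the predicates with finitely many ones and the members of all the tests $P(a,p,\sigma)$.

*Upper bound.* Add a new least element to $A$. Give this grade to the tests $\{\tau0^\infty\}$, $\tau$ binary, with their obvious programs. Give $P(a,p,\sigma)$ the grade $a$ and a program that runs the process to compute $\bigcup_j\sigma_j$.

If $P(a,p,\sigma)$ is lowest for a total function $g$, then $g$ has infinitely many ones. By (b) the process is not stuck, and by (a) the program computes $g$. Thus $U\subseteq\mathbb R$ and $\operatorname{ex}(U,\mathbb{TF})\le\alpha$.

*Lower bound.* Let a BC-cascade on $U$ over $W$ cover $U$, and take the graded system $Q_j=[S_j]$ of Lemma 2(2). We identify grades with ordinals. For $\beta\le|W|$, put $S_j^\beta=S_j$ if $\gamma(j)<\beta$, and $S_j^\beta=\varnothing$ otherwise. For each fixed $\beta$ these trees are uniformly recursive.

*Claim.* If $\beta\le|W|$, $\beta\le1+|a|$, and $p$ presents $(S^\beta_j)_j$, then no process $(a,p,\sigma)$ gets stuck.

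We use induction on $a$. Suppose the process is stuck at $j$, so that $F(a,\sigma_j)\subseteq T^p_j$. By (2), we have $\gamma(j)<\beta$, and every function with infinitely many prefixes in $F(a,\sigma_j)$ lies in $Q_j$.

If $\gamma(j)=0$, then $Q_j$ is lowest for $\sigma_j0^\infty\in U$. This function is not isolated in $Q_j$, since all the functions $\sigma_j0^k10^\infty$ lie there too. This contradicts Lemma 2(2).

Otherwise $\gamma(j)=1+|b|$ for some $b<_Aa$. Let $q$ present $(S_i^{\gamma(j)})_i$, and put $k=\langle b,q\rangle$. By induction, the process $(b,q,\sigma_j0^k1)$ is never stuck. Its limit $f\in U$ has infinitely many ones and leaves every tree $T_i^q$. Hence $f$ passes no test of grade below $\gamma(j)$. By the definition of $F$, the test $Q_j$ contains $f$, and contains $f^t0^\infty$ for all large $t$. Thus $Q_j$ is lowest for $f$, but $f$ is not isolated in it. This contradiction proves the claim.

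If $|W|<\alpha$, then $|W|=1+|a|$ for some $a\in A$. The claim with $\beta=|W|$ then yields a member of $U$ that passes no test at all. Therefore $\operatorname{bc}(U,U)\ge\alpha$. Q.E.D.

### 3.3. The Cost of Removing Anomalies

For finite $a$, a class in $\mathbb{TF}\text{-REX}^a$ has $\operatorname{ex}(U,\mathbb{TF})\le a+1$. To see this, keep the error messages, and use Smith's (1982) theorem that $a+1$ EX-machines can replace one $\mathrm{EX}^a$-machine. Theorem 12 of Kinber and Zeugmann shows that this bound is optimal. One might therefore expect the bound $\omega$ for $a=*$. We show that this fails even for predicates.

We begin with the upper bound, which holds for all of $\mathbb{TF}$-RBC on predicates. Its first step, the passage to trees, follows Ott and Stephan (2002). The ordinal $\omega^2$ then arises much as in Ershov's (1968) representation of the $\Delta^0_2$ sets.

**Theorem 6.** *Every class $U\in\mathbb{TF}\text{-RBC}$ of predicates satisfies $\operatorname{ex}(U,\mathbb{TF})\le\omega^2$.*

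*Proof.* Apply Lemma 2(2) to a cascade of height 1 on $\mathbb{TF}$, and restrict the trees to binary strings. We obtain compact tests $Q_j=[S_j]$ that cover $U$ and have only isolated points. Each therefore has a finite number $n_j$ of members.

By König's lemma, "$\sigma$ extends to a member of $Q_j$" is a $\Pi^0_1$ relation. Hence "$k\le n_j$" is $\Sigma^0_2$. Choose a recursive relation $C$ such that $k\le n_j$ iff $C(j,k,s)$ holds for only finitely many $s$. Let $d(j,s)$ be the least $k\le s$ with $C(j,k+1,s)$, or $s$ if there is none. Then
$$\liminf_s d(j,s)=n_j.$$

A *$j$-token* is a pair $(k,s)$ such that $k\le d(j,s)$, and either $s=0$ or $d(j,s-1)<k$. It *expires* at the least $t>s$ with $d(j,t)<k$, and at $\infty$ if there is no such $t$. For each $k\le n_j$, exactly one token $(k,s)$ never expires. All other tokens expire at finite times.

Order the $j$-tokens by expiry time, breaking ties by putting larger $k$ first. Call this order $L_j$. It is recursive, as follows. Tokens with the same $k$ have disjoint lifetimes, so the earlier one is smaller. To compare $(k,s)$ and $(k',s')$ with $k>k'$, inspect $d$ up to time $\max(s,s')$. If either token has expired by then, their order is known. If not, $(k,s)$ will expire no later than $(k',s')$, and so is smaller.

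Only finitely many tokens expire at each finite time. Thus $|L_j|\le\omega+n_j+1$, and $W=L_0+L_1+\cdots$ is a recursive well-order of type at most $\omega^2$.

Take a $j$-token $(k,s)$ with $k\ge1$, and distinct binary strings $\sigma_1,\dots,\sigma_k$ of equal length. We define a test whose grade is this token. It equals $\{g\in Q_j:g\text{ extends }\sigma_1\}$ if the token never expires and every $\sigma_i$ extends to a member of $Q_j$. Otherwise it is empty. These conditions are $\Pi^0_1$, so the tests form an effective sequence.

The program attached to this test acts as follows on input $x$. It searches for a length above $x$ and $|\sigma_1|$ at which all strings of $S_j$ extending $\sigma_1$ have the same value at $x$, and returns that value.

Each $g\in Q_j$ passes a test belonging to the unexpiring token with $k=n_j$, which is the least unexpiring token of $L_j$. So $U$ is covered, and any test that is lowest for a function $g$ has $k=n_j$ for its own $j$. Then $g$ is the only extension of $\sigma_1$ in $Q_j$, and by König's lemma the program computes $g$. Apply Lemma 2(1). Q.E.D.

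The two remaining lower bounds use movable anomaly markers, a technique of Case and Smith (1983) and Smith (1982). We describe their common scheme first.

For each $p$, a partial recursive function $\psi_p$ is built in stages, uniformly in $p$. Before stage $t$, it is defined on all arguments below $t$ except those carrying markers. Markers are numbered $0,1,\dots$ from left to right. Each marker number $m$ has a counter $j_m$, initially 0.

*Stage $t$.* Put the next marker on $t$, obtaining positions $x_0<\dots<x_d=t$. The particular construction specifies when a marker *requires attention*. It also specifies, for each marker $m$, a finite set of *$m$-candidates*, which are strings of length $t+1$ that agree with the part of $\psi_p$ defined so far. The least marker $m$ requiring attention, if any, *acts* with one of its candidates $\tau$:

1. Define $\psi_p(x_l)=\tau(x_l)$ for $m\le l\le d$, and remove these markers.
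2. Increase $j_m$ by one, and reset $j_l$ to 0 for all $l>m$.

Call a marker *permanent* if it is never removed from its current position. The scheme has the following properties.

**(M1)** The function $\psi_p$ is undefined exactly at the permanent markers. Their numbers form an initial segment of $\mathbb N$.

**(M2)** Once placed, a permanent marker never requires attention, and its counter stays constant.

**(M3)** If there are exactly $m$ permanent markers, then after they are in place, marker $m$ acts infinitely often, with counter values $0,1,2,\dots$ in turn.

For (M3), note that $j_m=0$ when marker $m-1$ receives its permanent position, or at the start if $m=0$. From then on, marker $m$ can be removed only by its own action, and it is placed again at the next stage.

**Theorem 7.** *There is a class $U\in\mathbb{TF}\text{-REX}^*$ of predicates with*
$$\operatorname{ex}(U,U)=\operatorname{ex}(U,\mathbb{TF})=\omega^2.$$

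*Proof.* For $j=\langle c,\langle n,r\rangle\rangle$ put $\delta(j)=\omega\cdot c+n$. Let $\psi_p$ begin with $0^p1$, and run the scheme from stage $p+1$ on.

The $m$-candidates are all binary strings of length $t+1$ that agree with $\psi_p$ so far and vanish at $x_0,\dots,x_{m-1}$. Marker $m$ requires attention if some $m$-candidate lies outside $T^p_{j_m}$, or if $m>0$ and $\delta(j_m)\ge\delta(j_{m-1})$. It acts with the first candidate outside $T^p_{j_m}$ if there is one, and with the first candidate otherwise.

By (M2), the ordinals $\delta(j_m)$ strictly decrease along the permanent markers. Hence every $\psi_p$ has cofinite domain.

Let $U$ consist of all predicates extending some $\psi_p$. A machine for $U$ sends error messages until it has read a prefix $0^p1$, and from then on outputs a program for $\psi_p$. If it ever finds a nonbinary value or a disagreement with $\psi_p$, it sends error messages forever. Thus $U\in\mathbb{TF}\text{-REX}^*$. By (1) and Theorem 6, $\operatorname{ex}(U,\mathbb{TF})\le\omega^2$.

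Suppose $\operatorname{ex}(U,U)<\omega^2$, and take a graded system as in Lemma 2(2), over an order $W$ of type below $\omega^2$. We first arrange that its grades are given by $\delta$.

The order $W$ has only finitely many limit elements. Using these as parameters, we can compute the coefficient $c$ in $|w|=\omega\cdot c+n$, and approximate $n$ in the limit by counting predecessors in the same block. For $r=\langle i,s\rangle$, let the new test with index $\langle c,\langle n,r\rangle\rangle$ be $Q_i$ if the approximation to $|\gamma(i)|$ equals $\omega\cdot c+n$ at every step from $s$ on. Otherwise let it be empty. This is an effective sequence with the same nonempty tests and the same ordinal grades as before. Call it $(Q_j)$ again, and let $p$ present its trees.

Let $m$ be the number of permanent markers of $\psi_p$, and let $f\in U$ extend $\psi_p$ by zeros. The candidates used in the actions of (M3) are prefixes of $f$.

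If $m=0$, these actions put $f$ outside every $Q_j$. This is impossible, since the tests cover $U$.

If $m>0$, let $i$ be the final value of $j_{m-1}$. The actions put $f$ outside every $Q_j$ with $\delta(j)<\delta(i)$. Let $f'$ be the predicate that differs from $f$ just at $x_{m-1}$. At every late stage $t$, both $f^t$ and $(f')^t$ are $(m-1)$-candidates. By (M2), both $f$ and $f'$ belong to $Q_i$. So $Q_i$ is lowest for $f$ but is not a singleton, a contradiction. Q.E.D.

In this proof, the opponent's descending ordinals keep the number of anomalies finite. That is not available against arbitrary recursive orders, which may be ill-founded. In the next construction, the input function must itself supply a descending sequence through its values at the anomalies.

**Theorem 8.** (1) *For every recursive ordinal $\alpha$ there is a class $V\in\mathbb{TF}\text{-REX}^*$ with $\operatorname{ex}(V,V)>\alpha$.*

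(2) *There is a class $V\in\mathbb R\text{-REX}^*$ with $\operatorname{ex}(V,V)=\infty$.*

*Proof.* We construct $V$ from a nonempty recursive linear order $A$. For (1), let $A$ be a well-order of type at least $\alpha$. For (2), let $A$ be ill-founded but have no hyperarithmetical infinite descending sequence. Such an order exists by Harrison (1968).

We arrange the marker numbers in a tree with root 0, parent function $\pi$, and values $a(m)\in A$ for $m>0$. Fix $a_0\in A$, and write $m=1+\langle l,b\rangle$. If $b\in A$, and either $l=0$ or $b<_Aa(l)$, put $\pi(m)=l$ and $a(m)=b$. Otherwise put $\pi(m)=0$ and $a(m)=a_0$. Then $\pi(m)<m$, and $a(m)<_Aa(\pi(m))$ whenever $\pi(m)>0$. Moreover:

**(T)** The root has a child of every value in $A$, and each $l>0$ has a child of every value below $a(l)$.

Put $\langle b,c\rangle\prec\langle b',c'\rangle$ if $b,b'\in A$ and either $b<_Ab'$, or $b=b'$ and $c<c'$. The *label* of a number $v$ is $\lfloor v/2\rfloor$.

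*Construction.* Put $\psi_p(0)=p$, and run the marker scheme from stage 1 on. Let $x_0,\dots,x_d$ be the marker positions at stage $t$, before any action.

For a function or string $g$ defined up to $t$, consider the labels of $g(x_0),\dots,g(x_d)$, and take the longest initial part of this sequence whose terms are all at most $t$. We call $g$ *legal at stage $t$* if that part is $\prec$-descending.

For $m\le d$ define a string $u_m$ of length $m$. The string $u_0$ is empty. For $m>0$, the string $u_m$ extends $u_{\pi(m)}$ by
$$u_m(l)=2\,\langle a(m),\,x_{m-1}+m-l\rangle\qquad(\pi(m)\le l<m).$$
Its labels are $\prec$-descending, and it depends only on $x_0,\dots,x_{m-1}$.

An $m$-candidate is a string $\tau$ of length $t+1$ that agrees with $\psi_p$ so far and satisfies the following conditions:

- $\tau(x_l)=u_m(l)$ for $l<m$;
- $\tau(x_l)\le2t+2$ for $m\le l\le d$;
- $\tau$ is legal at all stages up to and including $t$.

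The *tree of marker $m$* is $T^p_{\langle0,j_0\rangle}$ if $m=0$, and $T^p_{\langle j_{\pi(m)}+1,\,j_m\rangle}$ otherwise. The marker requires attention if one of its candidates lies outside its tree, and it acts with the first such candidate.

*Claim.* At every stage, every marker in place has a candidate.

Let $\beta_m$ be the string of length $x_m$ that takes the values $u_m$ at $x_0,\dots,x_{m-1}$ and agrees with $\psi_p$ elsewhere. We first show that $\beta_m$ is legal at all stages before $x_m$. The induction is on $x_m$, the stage at which the marker was placed. For $x_m=1$ there is nothing to prove.

If a marker acted at stage $x_m-1$, then it was marker $m$, and $\beta_m$ is the candidate it used. So $\beta_m$ is legal as required.

Otherwise $m>0$ and $x_{m-1}=x_m-1$. Put $l=\pi(m)$. Since $\beta_m$ extends $\beta_l$, it is legal at all stages before $x_l$. At a stage $s$ with $x_l\le s<x_m$, the list of markers begins with $x_0,\dots,x_l$. The labels of $\beta_m$ at $x_0,\dots,x_{l-1}$ descend, and its label at $x_l$ exceeds $x_{m-1}\ge s$. Hence it is legal at stage $s$ too.

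Now, at stage $t$, extend $\beta_m$ to length $t+1$ by the values of $\psi_p$ and by the value $2t+2$ at the remaining markers. At each stage $s$ with $x_m\le s\le t$, the labels at $x_0,\dots,x_{m-1}$ descend, and the label at $x_m$ is $t+1>s$. The extension is therefore an $m$-candidate. This proves the claim.

*Identification with anomalies.* Let $P_p$ be the test consisting of all total extensions of $\psi_p$ that are legal at every stage of its construction. Put $V=\mathbb R\cap\bigcup_pP_p$. By Lemma 1, some machine accepts exactly $\bigcup_pP_p$ and converges on each accepted $g$ to a program for $\psi_{g(0)}$.

Suppose $g\in P_p$ and $\psi_p$ has infinitely many permanent markers. By legality at large stages, the labels of $g$ at these markers form an infinite $\prec$-descending sequence. Taking first components and deleting repetitions gives an infinite descending sequence in $A$. It is recursive in $g$ and the halting problem. In case (1) this is impossible for every $g$, and in case (2) for every recursive $g$. Hence $V\in\mathbb{TF}\text{-REX}^*$ or $V\in\mathbb R\text{-REX}^*$, respectively.

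*Lower bound.* Suppose an EX-cascade on $V$ over $W$ covers $V$, and take the graded system $Q_j=[S_j]$ of Lemma 2(2). Let $p$ present the trees
$$S'_{\langle0,j\rangle}=S_j,\qquad
S'_{\langle i+1,j\rangle}=\begin{cases}S_j&\text{if }\gamma(j)<\gamma(i),\\ \varnothing&\text{otherwise.}\end{cases}$$
For permanent markers, $x_l$ and $j_l$ now denote their final positions and counters.

Assume that $\psi_p$ has only finitely many permanent markers, say $m$. Extend $\psi_p$ to a recursive function $f$ by assigning the values $u_m$ to them. The candidates used in the actions of (M3) are arbitrarily long prefixes of $f$. Hence $f$ is legal at every stage, and $f\in V$.

If $m=0$, these actions put $f$ outside every $Q_j$, which is impossible. So let $m>0$ and $l=\pi(m)$. The actions put $f$ outside every $Q_j$ with $\gamma(j)<\gamma(j_l)$.

Obtain $f'$ from $f$ by adding 1 to the even value $f(x_l)$. This changes no label, so $f'$ is also legal at every stage. Consider a late stage $t$ at which marker $m$ acts. Both functions take the values $u_l$ at the markers before $l$. Their values at markers $l,\dots,m-1$ are fixed, and hence at most $2t+2$. Their values at the remaining markers obey the same bound, because $f^t$ is an $m$-candidate. Thus $f^t$ and $(f')^t$ are $l$-candidates. By (M2) and (2), both $f$ and $f'$ belong to $Q_{j_l}$. This test is lowest for $f$ but is not a singleton, a contradiction.

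Consequently every marker eventually becomes permanent. By the claim and (M2), its final tree contains arbitrarily long strings. By (2) and the definition of $S'$, this forces
$$\gamma(j_m)<\gamma(j_{\pi(m)})\qquad\text{for every }m>0.\tag{3}$$

If $A$ is ill-founded, then (T) and (3) give an infinite descending sequence in $W$. So no cascade exists, which proves assertion (2). If $A$ is a well-order, then (T) and (3) give $|\gamma(j_m)|\ge|a(m)|$, by induction on $a(m)$. At the root they give $|\gamma(j_0)|\ge|A|$. Hence $|W|>|A|\ge\alpha$, which proves assertion (1). Q.E.D.

Finally, the bound of Theorem 6 disappears as soon as the frequency drops to $1/2$.

**Corollary 9.** *For every recursive ordinal $\alpha$ there is a class $U\in\mathbb{TF}\text{-RBC}_{\rm freq}(1/2)$ of predicates with $\operatorname{ex}(U,U)>\alpha$.*

*Proof.* Take $V$ from Theorem 8(1). By inclusion (1), some machine $M$ witnesses $V\in\mathbb{TF}$-RBC. Code a total function $g$ by the predicate $\hat g=0^{g(0)}1\,0^{g(1)}1\cdots$, and put $U=\{\hat g:g\in V\}$. Programs for $g$ and $\hat g$ can be translated into each other effectively.

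Let $M_0$ accept and identify exactly the predicates with finitely many ones. Let $M_1$ reject all functions that are not predicates. On a predicate, it decodes the completed blocks, feeds them to $M$, translates the programs, and passes on the error messages. Every predicate rejected by $M_0$ has the form $\hat g$. Hence $(M_0,M_1)$ is a BC-cascade on $\mathbb{TF}$ covering $U$, and Theorem 1 gives frequency $1/2$.

An EX-cascade on $U$ covering $U$ yields one on $V$ covering $V$, over the same order: encode the input, translate the programs back, and pass on the error messages. Thus $\operatorname{ex}(U,U)\ge\operatorname{ex}(V,V)>\alpha$. Q.E.D.

### 3.4. Conclusions and Open Problems

The denominator of a reliable frequency counts the operators in a scale of complexity bounds. On the total functions, this count extends to a strict hierarchy of length $\omega_1^{\mathrm{CK}}$, whose union is $\mathbb{TF}\text{-RBC}^*$ for both EX and BC. Although the two hierarchies have the same union, the first BC level already contains classes of arbitrarily large recursive EX height.

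On the recursive functions, both equivalences of Theorem 4 fail. We have $\mathbb R\in\mathbb R\text{-RBC}^*$ by Harrington's theorem, but $\operatorname{bc}(\mathbb R,\mathbb R)=\infty$, since $\mathbb R$ contains all the classes of Theorem 5. By inclusion (1), the class of Theorem 8(2) has BC height 1 on $\mathbb R$, yet it has no EX-cascade.

Two questions remain open. Which classes satisfy $\operatorname{bc}(U,\mathbb R)<\infty$? And, for finite $a\ge1$, what is the optimal bound on $\operatorname{ex}(U,\mathbb{TF})$ for classes of predicates in $\mathbb{TF}\text{-RBC}^a$?

## Summary

The table gives the supremum of $\operatorname{ex}(U,\mathbb{TF})$ over the indicated classes. In every row the supremum of $\operatorname{ex}(U,U)$ is the same. The values $n$ and $\omega^2$ are attained, while $\omega_1^{\mathrm{CK}}$ is not.

| Type of $U$ | Predicates | Arbitrary functions |
|---|---|---|
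| $\mathbb{TF}\text{-REX}_{\rm freq}(1/n)$ | $n$ | $n$ |
| $\mathbb{TF}\text{-REX}^*$ | $\omega^2$ | $\omega_1^{\mathrm{CK}}$ |
| $\mathbb{TF}\text{-RBC}$ | $\omega^2$ | $\omega_1^{\mathrm{CK}}$ |
| $\mathbb{TF}\text{-RBC}_{\rm freq}(1/n)$, $n\ge2$ | $\omega_1^{\mathrm{CK}}$ | $\omega_1^{\mathrm{CK}}$ |
| $\mathbb{TF}\text{-RBC}^*$ | $\omega_1^{\mathrm{CK}}$ | $\omega_1^{\mathrm{CK}}$ |

## References

Ambainis, A. (1995), The power of procrastination in inductive inference: How it depends on used ordinal notations, *in* "EuroCOLT '95," Lecture Notes in Computer Science, Vol. 904, pp. 99–111.

Blum, L., and Blum, M. (1975), Toward a mathematical theory of inductive inference, *Inform. and Control* **28**, 125–155.

Carlucci, L., Case, J., and Jain, S. (2009), Learning correction grammars, *J. Symbolic Logic* **74**, 489–516.

Case, J., and Smith, C. H. (1983), Comparison of identification criteria for machine inductive inference, *Theoret. Comput. Sci.* **25**, 193–220.

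Ershov, Yu. L. (1968), On a hierarchy of sets, II, *Algebra and Logic* **7**, 212–232.

Freivalds, R., and Smith, C. H. (1993), On the role of procrastination in machine learning, *Inform. and Comput.* **107**, 237–271.

Harrison, J. (1968), Recursive pseudo-well-orderings, *Trans. Amer. Math. Soc.* **131**, 526–543.

Kinber, E., and Zeugmann, T. (1991), One-sided error probabilistic inductive inference and reliable frequency identification, *Inform. and Comput.* **92**, 253–284.

Minicozzi, E. (1976), Some natural properties of strong-identification in inductive inference, *Theoret. Comput. Sci.* **2**, 345–360.

Ott, M., and Stephan, F. (2002), Avoiding coding tricks by hyperrobust learning, *Theoret. Comput. Sci.* **284**, 161–180.

Pitt, L. (1989), Probabilistic inductive inference, *J. Assoc. Comput. Mach.* **36**, 383–433.

Podnieks, K. M. (1974), Comparing various concepts of function prediction and program synthesis, I, *in* "Theory of Algorithms and Programs" (Ya. M. Barzdin, Ed.), pp. 68–81, Latvian State University.

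Rogers, H., Jr. (1967), "Theory of Recursive Functions and Effective Computability," McGraw–Hill, New York.

Selivanov, V. (2019), Effective Wadge hierarchy in computable quasi-Polish spaces, arXiv:1910.13220.

Smith, C. H. (1982), The power of pluralism for automatic program synthesis, *J. Assoc. Comput. Mach.* **29**, 1144–1165.

Wiehagen, R. (1978), Characterization problems in the theory of inductive inference, *in* Lecture Notes in Computer Science, Vol. 62, Springer-Verlag.

Zeugmann, T., and Zilles, S. (2008), Learning recursive functions: A survey, *Theoret. Comput. Sci.* **397**, 4–56.
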